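# Clustering beyond maximum mean discrepancy: a square-root logarithmic threshold for the Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Bregman divergence has the mean as its optimal cluster centre, so all of them share the same clustering heuristics. Their guarantees are less well understood. The squared maximum mean discrepancy admits constant-factor clustering algorithms. For the Kullback–Leibler (KL) divergence, the published bounds are an $O(\log n)$-approximation and hardness within a small constant. We give a reduction showing that KL clustering of $n$ distributions cannot be approximated within $(\log n)^{1/2-\varepsilon}$, unless gap satisfiability on $M$ clauses can be solved in time $2^{O(M/\log M)}$. A short algorithm shows that the exponent $1/2$ is optimal for guarantees relative to $\mathrm{OPT}+1$. More generally, $\sqrt{\mathrm{OPT}\log n}$ is the achievable cost, up to factors $(\log n)^{\varepsilon}$, throughout $1\le\mathrm{OPT}\le\log n$. The lower bound extends to the kernelised KL divergence, entropy impurity and channel quantisation.

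## 1 Introduction

Given distributions $p_1,\dots,p_n$ and a Bregman divergence $d$, the clustering problem asks for $k$ centres attaining
$$\mathrm{OPT}=\min_{c_1,\dots,c_k}\ \frac1n\sum_{x=1}^n\min_{b\le k}d(p_x,c_b).$$
The best centre of a cluster is its mean [4]. Tsuchida and Nielsen [27] establish this for kernelised functional Bregman divergences and name clustering as a direction for further work. Their deformed squared maximum mean discrepancies (MMDs) are sandwiched between multiples of the squared MMD. When the lower constant is positive, they therefore inherit constant-factor algorithms from $k$-means [16].

Their other main example, the kernelised KL divergence, has no such sandwich. This raises the question of how much is lost computationally when Hilbert geometry is replaced by information geometry. The corresponding question for the ordinary KL divergence goes back to Chaudhuri and McGregor [7].

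### 1.1 Contributions

- We reduce gap satisfiability to KL clustering with a gap of $(\log n)^{1/2-\varepsilon}$ (Theorem 6). This is our main result. Its proof combines a list-recovery bound, the polynomial Freiman–Ruzsa theorem and a zero-knowledge simulation.
- The same reduction separates cost $(\log n)^{a+\varepsilon}$ from $(\log n)^{(1+a)/2-\varepsilon}$ for every $a\in[0,1)$. A short argument from standard tools shows that this whole curve of exponents is optimal (Proposition 8).
- We transfer the lower bound to the kernelised KL divergence with a Gaussian kernel on the real line (Corollary 13).

| Divergence | Polynomial-time guarantee | Hardness factor |
|---|---|---|
| Squared and sandwiched deformed MMD | $O(1)\cdot\mathrm{OPT}$ [16, 27] | at most constant |
| KL, earlier work | $O(\log n)\cdot\mathrm{OPT}$ [7] | $1+\Omega(1)$ [9] |
| KL, this paper | $O(\sqrt{\log n})\,(\mathrm{OPT}+1)$ | $(\log n)^{1/2-\varepsilon}$ |

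*Table 1. The hardness in [9] assumes $\mathrm P\ne\mathrm{NP}$. Ours needs the stronger Assumption 1.*

## 2 Background

### 2.1 KL clustering

Logarithms are to base 2, $H$ is entropy, and $I$ is mutual information. Unless stated otherwise, $d$ is the KL divergence and the inputs are explicit distributions on a finite alphabet. Let $X$ be uniform on $[n]$ and $Y\sim p_X$. A partition $\Pi$, with means as centres, has cost $I(X;Y\mid\Pi(X))$.

### 2.2 Gap satisfiability

In Gap-3SAT$(\varepsilon_0,B)$ the input is a 3-CNF formula with $M$ clauses, in which each variable occurs at most $B$ times. A *yes-instance* is satisfiable. In a *no-instance*, every assignment violates at least $\varepsilon_0M$ clauses.

**Assumption 1.** For some constants $\varepsilon_0>0$ and $B$, no randomised algorithm solves Gap-3SAT$(\varepsilon_0,B)$ in time $2^{O(M/\log M)}$.

We do not assume the exponential time hypothesis, whose refutation has been announced [24]. The running time reported there is $2^{O(M\log\log M/\sqrt{\log M})}$ (see [25]), which is consistent with Assumption 1. Our assumption is nevertheless not a standard one. It is stronger than the Satisfiability Hypothesis [21], which only excludes time $2^{M^{1-\varepsilon}}$.

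### 2.3 Imported results

For random variables in a finite $\mathbb F_2$-vector space, let $\mathsf d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies.

**Proposition 2** (Polynomial Freiman–Ruzsa; Theorem 1.8 of [14]). *For every $X$ there is a subspace $U$ with $\mathsf d[X;\mathrm{Unif}(U)]\le11\,\mathsf d[X;X]$.*

The left side equals $H(X\bmod U)+\frac12(\dim U-H(X))$, and $H(X)\le H(X\bmod U)+\dim U$. Hence both $H(X\bmod U)$ and $|\dim U-H(X)|$ are at most $22\,\mathsf d[X;X]$.

**Proposition 3** (Entropic Balog–Szemerédi–Gowers; Lemma A.2 of [14]). *For jointly distributed $X,Y$ and $Z=X+Y$,*
$$\mathbb E_z\,\mathsf d[(X|Z=z);(Y|Z=z)]\le3I(X;Y)+2H(Z)-H(X)-H(Y).$$

A random set is *$Q$-spread* if it contains each fixed set $S$ with probability at most $Q^{-|S|}$.

**Proposition 4** (Spread lemma [3]; Theorem 1.2 of [23]). *Suppose a family of sets of size at most $l$, where $l\ge2$, supports a $Q$-spread measure. If $p\ge C(\log l)/Q$, with $C$ universal, then a $p$-random subset contains a member with probability at least $0.9$.*

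**Proposition 5** (Poisson functional representation [18, 19]). *Let $Z_1,Z_2,\dots$ be iid with law $P$, and let $\varphi=dP'/dP$. Using auxiliary randomness, one can select an index $\iota$ with $Z_\iota\sim P'$ and $\mathbb E[\iota\mid Z_\iota]\le1+\varphi(Z_\iota)$.*

## 3 Approximability of KL clustering

The longer proofs are in the appendices.

### 3.1 Lower bound

**Theorem 6.** *Fix $\varepsilon_0$, $B$, $a\in[0,1)$ and $0<\varepsilon<(1-a)/4$. There is a randomised reduction, running in time $2^{O(M/\log M)}$, from Gap-3SAT$(\varepsilon_0,B)$ to KL clustering such that with probability $1-o(1)$:*

1. *yes-instances give $\mathrm{OPT}\le(\log n)^{a+\varepsilon}$;*
2. *no-instances give $\mathrm{OPT}\ge(\log n)^{(1+a)/2-\varepsilon}$.*

Taking $a=0$ gives the following.

**Corollary 7.** *Under Assumption 1, for every $\varepsilon>0$, no randomised polynomial-time algorithm guarantees cost at most $(\log n)^{1/2-\varepsilon}(\mathrm{OPT}+1)$. In particular, there is no $(\log n)^{1/2-\varepsilon}$-approximation and no $(\log k)^{1/2-\varepsilon}$-approximation.*

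### 3.2 Optimality of the exponent

**Proposition 8.** *A randomised polynomial-time algorithm has expected cost at most $\mathrm{OPT}+2\sqrt{\mathrm{OPT}\log k}+9$.*

*Proof.* Let $\Pi=\Pi(X)$ be the optimal cluster of $X$, of size $n_\Pi$. Let $Y_1,Y_2,\dots$ be iid from $p_X$. Fix an integer $\tau\ge1$ and draw $i$ uniformly from $\{0,\dots,\tau-1\}$. Put $Z=(Y_1,\dots,Y_i)$ and $c_Z=\mathbb E[p_X\mid Z]$. By the chain rule,
$$\mathbb E\,d(p_X,c_Z)=\frac{I(X;Y_1,\dots,Y_\tau)}\tau\le\mathrm{OPT}+\frac{\log k}\tau,\qquad I(X;Z\mid\Pi)\le\frac{\tau-1}2\mathrm{OPT}.$$
Draw iid copies $Z_1,Z_2,\dots$ of $Z$, let $\bar p$ be the mean input, and output the centres
$$c_b=\frac{\bar p}{n+1}+\sum_{u=1}^n\frac{c_{Z_{(u-1)k+b}}}{u(u+1)},\qquad b=1,\dots,k.$$

For the analysis, apply Proposition 5 with $\varphi(z)=P(z\mid x)/P(z)$, and put $u=\lceil\iota/k\rceil$. Point $x$ costs at most $d(p_x,c_{Z_\iota})+2\log(u+1)$. If $u>n$, this follows from $\bar p\ge p_x/n$. By Jensen's inequality,
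$$\mathbb E\log(u+1)\le\mathbb E\log\Big(2+\frac\varphi k\Big)\le2+\mathbb E\log_+\frac{P(Z\mid X)}{P(Z\mid\Pi)}+\mathbb E\log_+\frac n{kn_\Pi}.$$
Since $y\log(1/y)\le1$, the last two terms are at most $I(X;Z\mid\Pi)+1$ and $1$. The expected cost is thus at most $\tau\,\mathrm{OPT}+(\log k)/\tau+8$. Return the best solution over $\tau\le\lceil\log k\rceil+1$. ∎

### 3.3 The construction

Our points will be strings, each viewed as the uniform distribution on its (position, value) pairs. A cluster is cheap when it shows few values at each position. A satisfying assignment will produce very large cheap clusters covering almost every string. Conversely, any large cheap cluster will have enough linear structure to be decoded into an assignment.

**Codes.** Fix integers $r\ge2$ and $1\le r_1\le r$, and let $\varrho=1/(1000r)$.

**Lemma 9.** *There are a field $\mathbb F$ of size $q=2^f$ and an infinite geometric sequence of lengths $\ell$, each with linear codes $C_0,C_1,C\subseteq\mathbb F^\ell$ and an integer $\delta\in[\varrho\ell,2\varrho\ell]$, such that:*

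1. *$C$ contains $C_0$ and all coordinatewise products of a word of $C_0$ with a word of $C_1$;*
2. *any $\delta$ coordinates determine a word of $C$;*
3. *any $\lceil(1-2\varrho)\delta\rceil$ coordinates of $C_0$ are independent;*
4. *$\dim C_1\ge\varrho^2\ell/2$.*

**Parameters.** The constants are
$$J=2f+9,\quad\alpha=\tfrac12(\varrho^2/2)^r,\quad\zeta=\frac\alpha{1000},\quad\eta_1=\frac\alpha{3000f},\quad\eta=\frac{\eta_1\zeta\varrho}8.$$
Next take $j=j(\alpha,\eta,J)$ from Lemma 16, then a sufficiently large integer $\lambda$, and $L=18\lambda+1$. The remaining parameters depend on $\ell$:
$$s=\ell^r,\quad h=\ell^{r_1},\quad g=\frac sh,\quad R=\Big(\frac\delta\ell\Big)^r,\quad\kappa=\Big\lfloor\frac{\log\ell}{100Jf}\Big\rfloor,\quad K=q^\kappa,\quad\theta=\log K,$$
$$\beta=\ell^2h,\quad w=K^2\beta,\quad N=s\lfloor0.9Rw\rfloor,\quad m=\Big\lfloor\frac{\eta_1\kappa}{50J}\Big\rfloor.$$
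Choose the least available $\ell$ with $mN\ge100L^6M/\varepsilon_0$. Then $mN=\Theta(M)$ and $N=\Theta(M/\log M)$. All estimates are for large $M$.

The set of *positions* is $T=[\ell]^r$. We regard $V=C^{\otimes r}\otimes\mathbb F^w$ and $V_0=C_0^{\otimes r}\otimes\mathbb F^w$ as spaces of maps $T\to\mathbb F^w$. Put $\mathfrak m=K^{j(\dim C_1)^r}$, so that $\mathfrak m\ge K^{2\alpha js}$.

**Wires and tests.** *Wires* are unknowns taking values in $\mathbb F$. Each Boolean variable $a$ has $L$ wires $a_i$, $i\in\mathbb Z_L$, called its *shares*. Each clause has its own copy of the torus grid $\mathbb Z_L^3$, whose edges are wires.

For a literal on $a$, let $\bar a_i=a_i+1$ if the literal is positive and $i=0$, and $\bar a_i=a_i$ otherwise. For a clause on $a,b,c$, the *test* at vertex $(i_1,i_2,i_3)$ says that the six incident edges sum to $\bar a_{i_1}\bar b_{i_2}\bar c_{i_3}$. A test thus lists nine wires. Summing all tests of a clause in characteristic 2 gives
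$$\Big(\sum_i\bar a_i\Big)\Big(\sum_i\bar b_i\Big)\Big(\sum_i\bar c_i\Big)=0.\tag1$$
So if they all hold, the assignment "$a$ is true iff $\sum_ia_i=1$" satisfies the clause.

**Random choices.** The following are independent.

- There are $N$ *groups*, $N/s$ at each position. Group $v$ sits at position $t_v$ and has $m$ *slots*. Each slot holds an independent uniformly random test. We fix an ordering of all slots.
- Each group has a uniformly random linear map $P_v:\mathbb F^w\to\mathbb F^m\times\mathbb F^{9m}\times\mathbb F$.
- Each position has a set $A_t\subseteq\mathbb F^w$ containing every vector independently with probability $2^{-\beta}$.

**Strings.** A tuple of elements of $V$ is *admissible* if at every $t$ its values are linearly independent and all nonzero vectors in their span lie in $A_t$. A *string* is a tuple $x=(x_1,\dots,x_j)\in V^j$, whose entries we call *rows*.

A *labelling* $\pi$ gives a value to each wire and a *pad* $\rho_v\in\mathbb F^m$ to each group. Let $\pi_v\in\mathbb F^{9m}$ list the wire values in the slots of $v$. Let $V_\pi$ be the subspace of $z\in V$ such that, for every $v$,
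$$P_vz(t_v)=(u,u',y)\quad\text{satisfies}\quad y=\langle u,\rho_v\rangle+\langle u',\pi_v\rangle.\tag2$$

A group is *open* for $x$ if the first components $u$ of $P_vx_1(t_v),\dots,P_vx_j(t_v)$ are linearly dependent. Its slots and their wires are then also called open. A string is *safe* if it has at most $N/\log^2N$ open groups and, for each variable, at most $2\lambda$ open slots come from clauses containing that variable.

Given a satisfying assignment, an *honest labelling* is drawn as follows. The shares are uniform subject to summing to the assigned values. The edges are then uniform subject to all tests, and the pads are uniform.

**Lemma 10** (Simulation). *For a safe string $x$, one can compute in time $2^{O(N)}$ a number $\omega(x)$ with the following properties.*

1. *For any satisfying assignment, $\omega(x)$ is the probability that $x\in V_\pi^j$ under an honest labelling.*
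2. *For any formula, if $\omega(x)>0$ then $x\in V_\pi^j$ for some $\pi$ satisfying the tests in all open slots.*

**The instance.** Partition the safe admissible strings with $\omega(x)>0$ into levels $2^{-i-1}<\omega(x)\le2^{-i}$. Let $\mathcal P$ be the level of largest total weight $\omega$, and let $n_0=|\mathcal P|$.

If $n_0<\mathfrak m/N^3$, output $2^N$ distinct point masses with $k=1$, so that $\mathrm{OPT}=N$. Otherwise let $p_x$ be uniform on $\{(t,x(t)):t\in T\}$. Output $2^N$ copies of the product distribution $p_x^{\otimes g}$ for each $x\in\mathcal P$, with
$$k=\lceil N^4n_0/\mathfrak m\rceil+1.$$
Copying does not change OPT, and it ensures $\log n=\Theta(N)$. The alphabet has size $2^{O(gw)}$, and the codes can be found by exhaustive search in time $2^{O(\ell^2)}$. The whole reduction therefore takes time $2^{O(N)}$.

### 3.4 Completeness and soundness

**Proposition 11.** *For a yes-instance, with probability $1-o(1)$ we have $n_0\ge\mathfrak m/N^3$ and $\mathrm{OPT}\le g(j\theta+1)$.*

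**Proposition 12.** *For a no-instance, the following holds with probability $1-o(1)$. For every $T_0\subseteq T$ with $|T_0|\ge(1-\varrho)s$ and all lists $\Lambda_t$ of size at most $2^h$, fewer than $K^{\alpha js}$ strings $x\in\mathcal P$ satisfy $x(t)\in\Lambda_t$ for all $t\in T_0$.*

*Proof of Theorem 6.* Consider a no-instance with $n_0\ge\mathfrak m/N^3$, and ignore the copies. Let $X$ be uniform on a subset of $\mathcal P$ of size at least $S_*=2^{s+1}K^{\alpha js}$. Apply Proposition 12 to the lists of values of $X(t)$ having probability at least $2^{-h}$. There are at most $2^s$ choices of $T_0$, so at least half of the strings leave these lists at more than $\varrho s$ positions. Hence
$$\mathbb E_t\,H(X(t))\ge\varrho h/2.\tag3$$

In any partition, at least half of the points lie in clusters $S$ with
$$|S|\ge n_0/(2k)\ge\mathfrak m/(4N^4)\ge2^{2s}S_*.$$
The average cost in $S$ is $H(X(t_1),\dots,X(t_g)\mid t_1,\dots,t_g)$, where $X$ is uniform on $S$ and the $t_i$ are iid uniform. Suppose this is at most $s$. For each $i<g$, Markov's inequality shows that with probability at least $1/2$, at least $S_*$ strings remain after the first $i$ values are revealed. By (3) and the chain rule, the cost is at least $g\varrho h/4$. In all cases, therefore, $\mathrm{OPT}\ge\varrho s/8$.

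Yes-instances thus have $\mathrm{OPT}=O(\ell^{r-r_1}\log\ell)$, and no-instances have $\mathrm{OPT}=\Omega(\ell^r)$. Also $\ell^{r+r_1}\le\log n\le\ell^{r+r_1+3}$. Take $r$ large and $r_1=\lceil r(1-a)/(1+a)\rceil$. ∎

## 4 Applications

### 4.1 Kernelised clustering

For a stationary kernel that is a probability density, the kernel mean embedding adds independent noise [27]. The kernelised negative entropy generator then gives the KL divergence between the noised densities.

**Corollary 13.** *Theorem 6 and Corollary 7 hold for finitely supported distributions on $\mathbb R$ under the kernelised KL divergence with the standard Gaussian kernel.*

*Proof.* Place the alphabet $\Sigma$ on an arithmetic progression whose step is a large multiple of $\log|\Sigma|$. For Gaussian noise $W$, rounding $Y+W$ recovers $Y$ except with probability $1/\log|\Sigma|$. Fano's inequality gives $H(Y\mid Y+W)\le2$. Hence, for every partition,
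$$I(X;Y\mid\Pi)-2\le I(X;Y+W\mid\Pi)\le I(X;Y\mid\Pi).\qquad∎$$

### 4.2 Channel quantisation and entropy impurity

The cost $I(X;Y\mid\Pi)$ is the mutual information lost when a channel output $X$ is quantised to $k$ levels. Corollary 7 therefore applies directly to minimising this loss.

The entropy impurity is $H(Y\mid\Pi)=I(X;Y\mid\Pi)+H(Y\mid X)$. Our instances have $H(Y\mid X)\le g\log s$, which has the same order as the bound in Proposition 11. So Theorem 6 and Corollary 7 also hold for entropy impurity.

## 5 Discussion and conclusion

### 5.1 Related works

**Information-theoretic clustering.** Chaudhuri and McGregor [7] obtain their $O(\log n)$ bound by comparison with the Hellinger distance. Ackermann, Blömer and Sohler [2] give approximation schemes for fixed $k$ when all probabilities are bounded away from zero. For entropy impurity, [10] gives an $O(\log^2\min\{k,|\Sigma|\})$-approximation. The closest published lower bound is the APX-hardness of Cicalese and Laber [9]. Bruno and Vaccaro [6] prove NP-hardness of the related information bottleneck problem.

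**Dense substructures.** Finding one cheap cluster is an entropic relative of minimum $k$-union [8] and densest subgraph [5, 20]. Entropy is insensitive to a few exceptional coordinates, which is why our strings must form a code with good distance.

**Sources of the techniques.** Using zero knowledge to pass from one hidden set to a covering is due to Feige and Kilian [12]. Our wires follow the masking idea of Ishai, Sahai and Wagner [15]. Lemma 15 adapts the random-subset argument of [11, 17]. The conditioning step in Proposition 12 is the pinning method of [22, 26]. Proposition 2 has previously been applied to conditional entropies in coding theory [1].

### 5.2 Conclusion

Under Assumption 1, replacing the squared MMD by the KL divergence costs a factor of $(\log n)^{1/2\pm o(1)}$ in clustering, measured relative to $\mathrm{OPT}+1$.

Two limitations remain. Our reduction shrinks the exponent of the running time only by a logarithmic factor, so it does not give hardness from the Satisfiability Hypothesis or from $\mathrm P\ne\mathrm{NP}$. Also, Proposition 8 gives no multiplicative guarantee when OPT tends to zero.

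## Appendix A. Codes and random objects

*Proof of Lemma 9.* For square $q$, the tower of [13] gives curves with more than $\ell=(\sqrt q-1)q^{i/2}$ rational points and genus $\gamma\le q^{i/2}$. Choose $q$ so that $\gamma\le\varrho^2\ell/4$. Let $a_0=\lfloor\varrho\ell\rfloor$, $a_1=\lfloor\varrho^2\ell\rfloor$ and $\delta=a_0+a_1+1$. Obtain $C_0,C_1,C$ by evaluating, at $\ell$ points, the functions whose only pole is at one further point and has order at most $a_0$, $a_1$, $a_0+a_1$ respectively. Items 1 and 2 follow from degrees. By Riemann–Roch, any $a_0+1-2\gamma$ coordinates of $C_0$ are independent and $\dim C_1\ge a_1+1-\gamma$. These give items 3 and 4. ∎

We use three consequences.

- **(V1)** A nonzero element of $V$ vanishes at no more than $2r\varrho s$ positions.
- **(V2)** Every $T'\subseteq T$ has a subset of size at least $0.99R|T'|$ on which a uniform element of $V_0$, or of $V$, has iid uniform values.
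- **(V3)** $\dim_{\mathbb F}V\le Rsw\le1.12N$.

Here (V1) holds because distances of tensor codes multiply. For (V2), intersect $T'$ with a random product of $r$ sets of size $\lceil(1-2\varrho)\delta\rceil$.

A *symbol* is a pair $(t,y)\in T\times\mathbb F^w$. It is *allowed* if $y\in A_t$. A *line* is an axis-parallel line in $T$. A *word* on a line is an element of $C\otimes\mathbb F^w$, viewed as a set of $\ell$ symbols. Put $\kappa_1=\lfloor\alpha\kappa/16\rfloor$, and let $b=f(10m+1)$ be the number of output bits of $P_v$. Our parameters satisfy
$$2Jb+\log J\le\eta_1\theta,\qquad6\eta_1\theta\le\kappa_1/20,\qquad K^{41J}\le\sqrt\ell.\tag4$$

**Lemma 14.** *With probability $1-o(1)$, all of the following hold.*

- **(L1)** *For each variable, the slots from clauses containing it lie in at most $\log N$ groups, with at most two in any group.*
- **(L2)** *Any set of at least $N/5$ groups holds all but at most $\varepsilon_0M/2$ tests.*
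- **(L3)** *For all $t,t'$, at most $w/\ell$ slots at $t$ share a wire with an earlier slot at $t'$.*
- **(A1)** *For every set $W$ of at most $\ell2^h$ symbols on a line, at most $K^3|W|$ allowed symbols lie on words of that line having at least $\delta$ symbols in $W$.*
- **(A2)** *An $\mathbb F_2$-affine subspace of dimension $d\le2h$ contains at most $K^3(d+1)$ points of any $A_t$.*
- **(P)** *Let $z_1,\dots,z_{\kappa_1}\in V$ be $\mathbb F$-linearly independent at each position of a set $T_1$. Let $B_t\subseteq\mathbb F_2^{\kappa_1}$ have size at most $2^{\kappa_1/20}$. Then, with $\xi$ ranging over $\mathbb F_2$-linear functionals,*
$$\sum_{v:\,t_v\in T_1}\dim\operatorname{span}\big\{\xi:\big(\xi(P_vz_i(t_v))\big)_i\in B_{t_v}\big\}\le1.5fN.$$

*Proof.* For (L1), each variable has $O(1)$ such slots in expectation, so a binomial tail bound gives the first claim. The second fails with probability $O(Nm^3/M^2)$.

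Property (L2) fails with probability at most $2^N2^{L^3M}\exp(-\varepsilon_0mN/(10L^3))=o(1)$.

For (L3), expose the slots in order. Each wire lies in $O(1)$ tests, so a slot at $t$ shares a wire with an earlier slot at $t'$ with conditional probability $O(1/s)$. The count is dominated by a binomial of mean $O(mw/s)=o(w/\ell)$. Since $w/\ell\ge\ell$, a Chernoff bound suffices.

In (A1), the relevant symbols form a set of size at most $\ell(\ell2^h)^\delta\le2^{\beta/2}$, determined by $W$ and the line. In (A2), the subspace lies in the $\mathbb F_2$-span of a set $W$ of at most $d+1$ vectors, and this span also has size at most $2^{\beta/2}$. In either case, more than $K^3|W|$ elements are allowed with probability at most $2^{-\beta K^3|W|/2}=2^{-Kw|W|/2}$. There are only $2^{O(wi)}$ choices with $|W|=i\ge1$, and $K\to\infty$.

For (P), fix $T_1$, the $z_i$, the $B_t$, and integers $e_v\ge0$ summing to $\lceil1.5fN\rceil$. The vectors $P_vz_i(t_v)$ are iid uniform. By (4), the span at $v$ has dimension at least $e_v$ with probability at most $(2^b2^{\kappa_1/20}2^{-\kappa_1})^{e_v}\le2^{-0.9\kappa_1e_v}$. The product over $v$ is at most $2^{-1.35f\kappa_1N}$. By (V3) there are at most $2^{1.12f\kappa_1N}$ choices of the $z_i$. Since $s2^{\kappa_1}\le N$, there are $2^{O(N)}$ choices of everything else. ∎

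## Appendix B. Proofs

### B.1 Proof of Lemma 10

For each variable $a$, consider the at most $2\lambda$ open slots from clauses containing it. Since $L>18\lambda$, we can choose $i(a)\in\mathbb Z_L$ at distance more than one from every coordinate of their grid vertices. The share $a_{i(a)}$ is then not open.

For a clause on $a,b,c$, call $(i(a),i(b),i(c))$ its *root*. The three coordinate planes through the root form a connected subgraph. This subgraph contains no open edge and no vertex of an open slot.

For an arbitrary assignment $\sigma$, define an experiment $\mathcal E(\sigma)$. Draw shares uniformly with sums $\sigma$, and then draw edges uniformly subject to all tests except those at the roots. On a connected graph, any incident sums can be prescribed away from one vertex, so this is well defined. If $\sigma$ is satisfying, (1) implies the root tests, and $\mathcal E(\sigma)$ is the honest distribution.

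Adding $\sigma(a)$ to each share $a_{i(a)}$ changes the prescribed sums only on the planes. We can restore all non-root tests by adding values, depending only on the shares, to edges inside the planes. This maps $\mathcal E(\sigma)$ bijectively to $\mathcal E(0)$ and changes no open wire.

If a group is not open, its $j$ equations (2) hold with probability $q^{-j}$ over the pad, whatever the wire values. So the probability that $x\in V_\pi^j$ depends only on the law of the open wires. Define $\omega(x)$ as this probability under $\mathcal E(0)$ with uniform pads. Both properties follow.

To compute $\omega(x)$, enumerate the values of the $O(mN/\log^2N)$ wires in clauses having an open slot. Handle the pads by linear algebra. ∎

### B.2 Proof of Proposition 11

Fix slots satisfying (L1). Call a tuple *$\pi$-good* if it is admissible and its entries lie in $V_\pi$.

**Step 1: concentration.** Let $(i,i',V')$ be $(0,j,V)$ or $(j,\kappa,V_0)$. Fix $\pi$ and an $i$-tuple $x$ that is independent at every position. Condition the maps $P_v$ and sets $A_t$ on $x$ being $\pi$-good. Let $\Phi$ count the $G\in(V')^{i'}$ for which $(x,G)$ is $\pi$-good, and put
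$$p=q^{-i'N}2^{-\beta s(q^{i+i'}-q^i)},\qquad\bar\Phi=|V'|^{i'}p.$$
We claim that
$$\mathbb E|\Phi/\bar\Phi-1|\le2^{-\Omega(w)}.\tag5$$

Each equation (2) is the vanishing of an independent uniform functional on $\mathbb F^w$. So a tuple $(x,G)$ that is independent everywhere is good with probability $p$. All but a $2^{-\Omega(w)}$ fraction of $G$ have this independence, giving $\mathbb E\Phi\ge(1-2^{-\Omega(w)})\bar\Phi$.

For two such tuples $G,G'$, let the spans of $(x,G)$ and $(x,G')$ at $t$ intersect in dimension $i+e_t$. Both tuples are good with probability
$$p^2\prod_tq^{e_tN/s}\,2^{\beta(q^{i+e_t}-q^i)}\le p^2q^{0.95Rw\sum_te_t},$$
since $N/s\le0.9Rw$ and $\beta q^jK=o(w)$.

Now fix $G$ and expose a uniform $G'$ one entry at a time. Then $e_t$ counts the entries whose value at $t$ lies in the span of $x$, $G$ and the earlier entries. By (V2), one entry does this at all $t\in T'$ with conditional probability at most $q^{-0.98Rw|T'|}$. Summing over $T'$ for each entry,
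$$\mathbb E\Phi^2\le\bar\Phi^2(1+q^{-0.03Rw})^{si'}=(1+2^{-\Omega(w)})\bar\Phi^2.$$
This proves (5). Write $\bar\Phi_1,\bar\Phi_2$ for the two values of $\bar\Phi$.

**Step 2: a fractional covering.** For an honest labelling $\pi$, define measures on strings by
$$\mu(x)=\frac{\Pr_\pi[x\text{ is }\pi\text{-good}]}{\bar\Phi_1},\qquad\tilde\mu(x)=\frac{\mathbb E_\pi\,\#\{G\in V_0^\kappa:(x,G)\text{ is }\pi\text{-good}\}}{\bar\Phi_1\bar\Phi_2}.$$
By (5), both $|\|\mu\|_1-1|$ and $\|\mu-\tilde\mu\|_1$ have expectation $2^{-\Omega(w)}$.

Suppose $(x,G)$ is $\pi$-good. Add to each row any map $t\mapsto\sum_ic_i(t)G_i(t)$ with $c_i\in C_1^{\otimes r}$. The rows stay in $V$ by Lemma 9, and the span of $(x,G)$ at each position is unchanged. So the tuple stays $\pi$-good.

The resulting strings form a coset of size $\mathfrak m$ that takes $K^j$ values at each position. Call such a coset a *bundle*. Then $\tilde\mu$ is a nonnegative combination of uniform distributions on bundles.

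Conditional on $x$ being $\pi$-good, the first components of the $P_v$ remain uniform. Groups are therefore open independently, each with probability at most $q^{j-m}=N^{-\Omega(1)}$. This exponent does not depend on $\lambda$. By (L1) and a Chernoff bound, $x$ is unsafe with probability at most
$$3M(q^{j-m}\log N)^\lambda+e^{-\Omega(N/\log^2N)}\le N^{-10}$$
once $\lambda$ is large. By Markov's inequality, with probability $1-o(1)$,
$$|\|\mu\|_1-1|+\|\mu-\tilde\mu\|_1+\mu(\text{unsafe strings})\le N^{-9}.$$

**Step 3: rounding.** On safe admissible strings, $\mu=\omega/\bar\Phi_1$. Strings with $\mu(x)<|V|^{-j}/10$ carry mass at most $1/10$, and the others occupy $O(N)$ levels. Hence $\mu(\mathcal P)\ge N^{-2}$. Choose $\tau$ with $\tau<\mu\le2\tau$ on $\mathcal P$, so that $n_0\tau\ge N^{-2}/2$.

At most $2N^{-9}/\tau\le4N^{-7}n_0$ points of $\mathcal P$ have $\tilde\mu<\tau/2$. Call them exceptional. A bundle drawn from the normalised mixture contains any other given point with probability at least $\mathfrak m\tau/4\ge\mathfrak m/(8N^2n_0)$. In particular, $n_0\ge\mathfrak m/N^3$.

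Draw $k-1$ bundles independently. Each non-exceptional point is missed with probability at most $e^{-N^2/8}$. As $n_0=2^{O(N)}$, some choice covers them all.

For each bundle, use as a centre the $g$-th power of the uniform distribution on its (position, value) pairs. Its strings then cost $gj\theta$. Use the uniform distribution as the last centre. Exceptional points cost $gjwf$ each, which adds at most $g$ to the average. ∎

### B.3 Two structural lemmas

**Lemma 15** (List recovery). *Assume (A1). Let $\Lambda$ be a set of allowed symbols, at most $2^h$ at each position. Then at most $K^s$ elements $z\in V$ have $(t,z(t))\in\Lambda$ for all but at most $\varrho s$ positions.*

*Proof.* Fix a line and a nonempty set $\Lambda'\subseteq\Lambda$ of symbols on it. Call a word *active* if it has at least $2\delta$ symbols in $\Lambda'$. We first show that some symbol of $\Lambda'$ lies on at most $K^{8\delta}$ active words.

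Suppose not, and let $W$ be a $1/(4K^3)$-random subset of $\Lambda'$. Fix a symbol of $\Lambda'$. From each active word through it, choose $2\delta$ symbols in $\Lambda'$. This gives a family $\mathcal F$ of more than $K^{8\delta}$ sets, any two sharing fewer than $\delta$ elements.

Take a maximal set $E$ contained in at least $K^{-4|E|}|\mathcal F|$ members. At least two members contain $E$, so $|E|<\delta$. By maximality, removing $E$ from a uniformly random such member gives a $K^4$-spread set, of size greater than $\delta$. By Proposition 4, with probability at least $0.9$ the fixed symbol lies on a word having $\delta$ symbols in $W$. Taking expectations in (A1) gives $0.9|\Lambda'|\le K^3\mathbb E|W|=|\Lambda'|/4$, a contradiction.

On each line, repeatedly delete such a symbol from $\Lambda$. Say that it *owns* the words through it that were active just before its deletion. Each symbol owns at most $K^{8\delta}$ words on that line. Each word is owned by all but fewer than $2\delta$ of its symbols in $\Lambda$.

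Let $z$ be as in the statement. In each direction, the symbol $(t,z(t))$ fails to own the restriction of $z$ to its line for at most a $\varrho+2\delta/\ell\le5\varrho$ fraction of $t$. Join independent uniform positions $t,t'$ by changing coordinates $1,\dots,r$ in order. Every step starts at a uniform position. So with probability at least $1-5r\varrho>1/2$, every step starts at an owner. Fix $t$ for which this holds for at least half of all $t'$.

The paths from $t$ use at most $2s/\ell$ lines. Record $(t,z(t))$. For each of these lines in order, record the index of its word among those owned by its entry symbol. Record "skip" if that symbol is unknown or is not an owner. This determines $z$ on half of $T$, and hence everywhere by (V1). The number of records is at most $s2^h(K^{8\delta}+1)^{2s/\ell}\le K^s$. ∎

For $c\in\mathbb F_2^j$ and a string $x$, write $cx=\sum_ic_ix_i\in V$.

**Lemma 16** (Linear structure). *For $\alpha,\eta\in(0,1)$ and $J\ge1$ there is $j$ with the following property. Suppose $D>0$, $S\subseteq V^j$, $\log|S|\ge\alpha jD$, and $|\{cx:x\in S\}|\le2^D$ for every $c$. Then there are $S'\subseteq S$, vectors $c_1,\dots,c_J$, and an $\mathbb F_2$-subspace $U\subseteq V$ of dimension $d\ge\alpha D/4$ such that, for $X$ uniform on $S'$, the tuple $(c_1X,\dots,c_JX)$ lies in one coset of $U^J$ and has entropy at least $(J-\eta)d$.*

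*Proof.* Let $X$ be uniform on $S$, and let $c^1,c^2,\dots$ be iid uniform. All entropies are conditional on the coefficient vectors. Put
$$e_i=H(c^{i+1}X\mid c^1X,\dots,c^iX).$$
These numbers are nonincreasing and sum to $\log|S|$. Also $e_i\le D\min\{1,2^{j-i}\}$, because $i$ random vectors fail to span $\mathbb F_2^j$ with probability at most $2^{j-i}$.

With $i_0=\lfloor\alpha j/4\rfloor$ we get $\alpha jD\le i_0D+je_{i_0}+2D$. So $e_{i_0}\ge\alpha D/2$ for large $j$. By pigeonhole, some $1\le i\le i_0-J$ has
$$e_{i-1}-e_{i+J}\le\epsilon:=D/\lfloor i_0/(J+1)\rfloor.$$

Condition on $c^1X,\dots,c^iX$, and let $X_c$ have the conditional law of $cX$. Expectations below average over this conditioning and over fresh uniform coefficient vectors.

Apply Proposition 3 to $cX$ and $(c+c^i)X$, given the first $i-1$ combinations. On average, the three entropies equal $e_{i-1}$ and the mutual information equals $e_{i-1}-e_i$. Given their sum $c^iX$, the two variables are translates of each other. Therefore $\mathbb E\,\mathsf d[X_c;X_c]\le3\epsilon$. Proposition 2 gives subspaces $U_c$ with
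$$\mathbb E\,H(X_c\bmod U_c)=O(\epsilon),\qquad\mathbb E\dim U_c=e_i+O(\epsilon).$$

The pair $(cX,c'X)$ has average conditional entropy at least $2e_i-\epsilon$. Given its sum and its residues modulo $U_c$ and $U_{c'}$, it has at most $|U_c\cap U_{c'}|$ values. The sum has average entropy $e_i$. Hence $\mathbb E\dim(U_c\cap U_{c'})\ge e_i-O(\epsilon)$.

Take fresh $c_1,\dots,c_J$, and let $U=\sum_aU_{c_a}$ and $d=\dim U$. Comparing each summand with the first gives $\mathbb E d=e_i+O(J\epsilon)$. The tuple $(c_aX)_a$ has average entropy at least $J(e_i-\epsilon)$. Conditioning further on its residue modulo $U^J$ costs $O(J\epsilon)$.

Let $\Delta\ge0$ be $Jd$ minus the remaining entropy. Then $\mathbb E\Delta=O(J^2\epsilon)$. Since $\epsilon/D\to0$ as $j\to\infty$, for large $j$ we have $\mathbb E[d-\alpha D/4-\Delta/\eta]>0$. Any outcome where this expression is positive proves the lemma. ∎

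### B.4 Proof of Proposition 12

Assume the conclusions of Lemma 14. Suppose that a set $S\subseteq\mathcal P$ of at least $K^{\alpha js}$ strings lies in the lists on $T_0$. We construct an assignment violating fewer than $\varepsilon_0M$ clauses. Dimensions are over $\mathbb F_2$.

**Step 1: a subspace.** For $c\ne0$, the values of $cx$ on $T_0$ are allowed and lie in lists of size at most $2^h$. By Lemma 15, we may apply Lemma 16 with $D=s\theta$. We obtain $U$ of dimension $d$ and a random tuple $Y=(c_aX)_{a\le J}$. From $(J-\eta)d\le H(Y)\le JD$ we get $\alpha D/4\le d\le2D$. No $c_a$ is zero, since otherwise $H(Y)\le(J-1)d$.

**Step 2: pinning.** Reveal $Y$ at iid uniform positions $t_1,t_2,\dots$ of $T_0$. After $i$ revelations, define:

- $U^{(i)}$, the subspace of $U$ vanishing at $t_1,\dots,t_i$;
- $d_t^{(i)}$, the dimension of its image under evaluation at $t$;
- $\Delta_t^{(i)}\ge0$, which is $Jd_t^{(i)}$ minus the entropy of $Y(t)$ given the revealed values.

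With $t$ uniform in $T_0$, the chain rule and (V1) give
$$\sum_{i\ge0}\mathbb E\Delta_t^{(i)}=Jd-H(Y)\le\eta d.\tag6$$

Each of the $J$ entries of $Y(t)$ has conditional entropy at most $d_t^{(i)}/2+4\theta$. If $d_t^{(i)}\ge2h$, this follows from the list size. Otherwise it follows from (A2). Consequently
$$d_t^{(i)}\le8\theta+2\Delta_t^{(i)}.\tag7$$

Let $i_*=\lceil\zeta s\rceil$, and choose $i$ uniformly from $\{i_*,\dots,2i_*-1\}$. By (6) and (7),
$$\mathbb E[d-\dim U^{(i)}]\le16\theta i_*+2\eta d\le d/10,\qquad\mathbb E\Delta_t^{(i)}\le2\eta\theta/\zeta.$$
The mean conditional entropy of $Y(t)$ is nonincreasing in the number of revelations, and is at most $JD/i_*\le J\theta/\zeta$ after $i_*$ of them. Each decrement equals the mean conditional mutual information of $Y(t)$ and $Y(t')$, for independent uniform $t,t'$. At our random time, this information has mean at most $J\theta/(\zeta^2s)$.

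Apply Markov's inequality three times, with failure probabilities $1/5$, $1/4$ and $1/4$. We can fix an outcome for which, dropping superscripts and writing $U'=U^{(i)}$,
$$\dim U'\ge\frac{\alpha D}8,\qquad\mathbb E_t\Delta_t\le\eta_1\varrho\theta,\qquad\sum_{t,t'\in T_0}I(Y(t);Y(t'))\le\frac{4J\theta s}{\zeta^2}.\tag8$$
From now on $Y$ has this conditional law.

Call $t\in T_0$ *good* if $d_t\ge\alpha\theta/8$ and $\Delta_t\le\eta_1\theta$. The second condition fails at no more than $\varrho s$ positions. The first fails at no more than $2r\varrho s$. Otherwise evaluation at those positions would be injective by (V1), forcing $\dim U'<\alpha D/8$. At good positions, (7) gives $d_t\le9\theta$.

**Step 3: typical values.** Fix a good $t$, and let $U_t$ be the image of $U'$ at $t$. Let $\varphi$ be the density of $Y(t)$ relative to the uniform law on its coset of $U_t^J$. Then $\mathbb E\log_+\varphi(Y(t))\le\Delta_t+1$. So the set
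$$\Gamma_t=\{y:1/4\le\varphi(y)\le2^{4(\Delta_t+1)}\}$$
has probability at least $1/2$. Its density in the coset is therefore at least $K^{-5\eta_1}$. Each of its elements has probability at least $K^{-10J}$.

Call a pair $(t,t')$ of good positions *bad* if $t=t'$, or if some element of $\Gamma_t\times\Gamma_{t'}$ has joint probability zero. In the latter case, Pinsker's inequality gives $I(Y(t);Y(t'))\ge K^{-40J}$. By (4) and (8), there are at most $s\sqrt\ell$ bad ordered pairs.

**Step 4: many groups see a large coset.** By Parseval's identity, at most $K^{5\eta_1}2^{2Jb}$ characters of $U_t^J$ have bias at least $2^{-Jb}$ in absolute value on $\Gamma_t$. Each is given by a $J$-tuple of functionals on $U_t$. Let $\Sigma_t$ be the set of all their components. By (4), $|\Sigma_t|\le K^{6\eta_1}\le2^{\kappa_1/20}$.

For a group $v$ at $t$, let $E_v$ be the span of the functionals $\xi$ with $(\xi\circ P_v)|_{U_t}\in\Sigma_t$. Let $W_v$ be their common kernel. Applying $P_v$ entrywise, we claim that
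$$P_v(\Gamma_t)\text{ contains a coset of }W_v^J.\tag9$$

Let $\psi$ be the density, relative to the uniform law, of the image of a uniform element of $\Gamma_t$. Let $\bar\psi$ be its average over cosets of $W_v^J$. The difference $\psi-\bar\psi$ has fewer than $2^{Jb}$ Fourier coefficients, indexed by characters outside $E_v^J$. Each has modulus less than $2^{-Jb}$. Thus $|\psi-\bar\psi|<1$, and $\psi$ is positive on any coset where $\bar\psi\ge1$. This proves (9).

Draw $z_1,\dots,z_{\kappa_1}$ uniformly from $U'$. At a good position, their values are $\mathbb F$-linearly dependent with probability at most $\kappa_1q^{\kappa_1}K^{-\alpha/8}\le\varrho$. So some choice is independent on a set $T_1$ of at least $0.99s$ good positions.

Apply (P) with $B_t=\{(\chi(z_i(t)))_i:\chi\in\Sigma_t\}$. It gives $\sum_{t_v\in T_1}\dim E_v\le1.5fN$. Hence at least $0.99N-0.75N\ge N/5$ groups at good positions have $\dim E_v<2f$. Call these groups *decodable*.

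**Step 5: decoding.** Let $v$ be decodable. The $J=2f+9$ offsets of the coset in (9) span fewer than $2f$ dimensions modulo $W_v$. So nine linearly independent combinations of the offsets lie in $W_v$. On the coset, these combinations take every value in $W_v^9$. We conclude:

> $(*)$ For any nine elements of $W_v$, some $y\in\Gamma_{t_v}$ has nine combinations of its entries that $P_v$ maps to those elements.

Every $y\in\Gamma_{t_v}$ comes from a string $x\in S$, and $\omega(x)>0$. By Lemma 10, the rows of $x$ and all their combinations satisfy (2) for one labelling that passes the tests in all open slots.

For each of the $9m$ wire entries of $v$, let $\mathbf e_i$ be the corresponding unit vector. The space $\{(0,\gamma\mathbf e_i,y):\gamma,y\in\mathbb F\}$ has dimension $2f$, so it contains a nonzero element $(0,\gamma_i\mathbf e_i,y_i)$ of $W_v$. By $(*)$ and (2), $\gamma_i\ne0$. *Decode* the entry as $y_i/\gamma_i$.

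Whenever a combination of the rows of a string is mapped to this element, $v$ is open for that string, and (2) forces the wire to take its decoded value. This has two consequences.

- By $(*)$, the nine decoded values of a slot are forced by a single string. They are therefore consistent and satisfy its test.
- If two decodable groups sit at a pair of positions that is not bad, any two typical values there occur in a single string. The groups therefore decode every common wire equally.

Among the slots of decodable groups, discard each one that shares a wire with an earlier slot across a bad pair of positions. By (L3), this discards at most $s\sqrt\ell\cdot w/\ell=o(M)$ slots. The remaining slots assign values to their wires consistently. Give all other wires arbitrary values.

By (L2), this assignment passes all but $\varepsilon_0M/2+o(M)$ tests. By (1), it yields a Boolean assignment violating fewer than $\varepsilon_0M$ clauses. This is impossible for a no-instance. ∎
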